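# Linear Bandits with Partially Observable Features and Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which $K$ arms have $d$ observed features and any number of unobserved ones, and each of $N$ users weighs these features by a parameter of their own. Let $d_h$ be the number of dimensions that the unobserved features add, and let $r=d+d_h$. A single user can be forced to incur regret $\Omega(\sqrt{KT})$ even when $d_h=1$. We show that the population pays this cost only once. Our algorithm has regret $\tilde O(r^3\sqrt{(1+K/N)T})$ per user, which is optimal in $N$, $K$ and $T$. When $N\ge K^2$, it attains $\tilde O(\sqrt{(d+d_h)T})$, the optimal rate with fully observed features. The algorithm is not told $d_h$, and it requires no incoherence, conditioning, clustering or gap assumption. As a consequence, contextual low-rank bandits of any fixed rank have minimax regret $\tilde\Theta(\sqrt{(N+K)S})$ over $S\ge N+K$ interactions. The main tool is an entrywise matrix completion theorem that reads only inside an arbitrary prescribed set of entries. The algorithm uses exhaustive search and does not run in polynomial time.

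## 1 Introduction

The response to an advertisement depends on attributes that are recorded, such as its format, and on attributes that are not, such as its humor. Kim et al. (2025) model this situation as a linear bandit with partially observable features. They seek an algorithm that knows nothing about the unobserved features and has regret $\tilde O(\sqrt{(d+d_h)T})$, where $d_h$ measures how far those features extend beyond the observed ones.

With a single reward parameter this goal is out of reach. One unobserved feature can mark an arbitrary arm as the best, and finding that arm costs $\Omega(\sqrt{KT})$. However, features belong to the arms, and the same arms are offered to many users. This raises the following question: *can users with different preferences share the cost of the unobserved features, with no structural assumption beyond linearity?*

The mean rewards form an $N\times K$ matrix of rank at most $r=d+d_h$, which suggests matrix completion. Two difficulties arise. First, low regret permits accurate measurement only of entries that are nearly optimal for their user. These entries form an irregular set that need not contain any large submatrix. Second, a small average error is of little use, because one wrong entry in a row may hide that user's best arm. Earlier work handles these difficulties through incoherence or by assuming that users fall into a few identical types.

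We overcome both with two procedures.

(i) We describe a predictor by the feature vectors of a few *pivot* arms. Measurements on the pivots locate the users, and measurements on a few users then locate every other arm. When each user has $m$ candidate arms, about $K/m$ pivots suffice, up to factors depending on $r$ and logarithms.

(ii) We search at random for the errors of the current predictor and draw new pivots from the errors found. An error that occurs once per row takes about $m$ trials to find. The class of predictors is small enough that about $K/m$ such errors suffice to correct most of the others. The two factors of $m$ cancel.

We obtain the following results.

- We give an entrywise completion method for an arbitrary set of entries of an arbitrary bounded low-rank matrix. It reads $\tilde O(r^3(1+K/F))$ entries per row, all inside the set, and is accurate on the whole set outside $F$ rows (Theorem 2).
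- We give an algorithm that does not know $d_h$ and has per-user regret
$$\tilde O\Big(\sqrt{T\cdot\min\{r^6(1+K/N),\ r+d_hK^2/N\}}\Big)$$
(Theorem 3). Up to logarithms, this matches the lower bound of Theorem 1 within a factor $r^3$ for all $N$, and exactly for $N\ge K^2$.
- We extend the bound to users who arrive from an unknown distribution (Theorem 5). For $d=0$, this determines the minimax regret of contextual low-rank bandits of fixed rank up to logarithmic factors.

## 2 Related Works

With one user, unobserved features amount to a misspecified linear model (Ghosh et al., 2017). Kim et al. (2025) append an orthonormal basis of the complement of the observed feature space and seek a sparse representation in it. Appendix A uses their orthogonal augmentation, but learns the added directions from data. Dasarathy et al. (2026) study partially observed action vectors with a single parameter.

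The closest results concern low-rank bandits. We write $S$ for the total number of interactions.

- For incoherent matrices, Pal and Jain (2023) obtain a $T^{2/3}$ dependence on the horizon, and $T^{1/2}$ at rank one.
- Jedra et al. (2024) obtain total regret of order $(N+K)^{3/4}\sqrt S$, with factors depending on the rank, incoherence and condition number.
- The rate $\sqrt{(N+K)S}$ is known when the matrix has at most $r$ *distinct rows* (Pal et al., 2023; Lee et al., 2023; Lu and Zhang, 2026). These analyses rely on equality of rows. The extension by Lee et al. to general low-rank matrices has a horizon exponent that approaches one as the rank grows.

To our knowledge, the rate $\mathrm{poly}(r)\sqrt{(N+K)S}$ was open under a rank constraint alone. Multi-task linear bandits (Hu et al., 2021; Duong et al., 2026) also share a representation across tasks. With one-hot features, however, the bound of Hu et al. does not improve on treating users separately.

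Several ingredients of our proof have classical sources. Reconstruction from selected columns and rows is the idea of skeleton approximation (Goreinov et al., 1997) and adaptive matrix completion (Krishnamurthy and Singh, 2013). Completion with abstention appears in Hazan et al. (2023). Our greedy choice of pivots resembles the container argument of Kleitman and Winston (1982). We also use spanners (Awerbuch and Kleinberg, 2008), determinant potentials (Abbasi-Yadkori et al., 2011), Occam's razor (Blumer et al., 1987), boosting (Schapire, 1990) and arm elimination (Even-Dar et al., 2006).

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_V=(x^\top Vx)^{1/2}$. The notation $\tilde O$ hides a universal constant and a fixed power of the logarithm of $N$, $K$ and the horizon. An *entry* is a user–arm pair $e=(n,a)$, and we identify users with rows.

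### 3.2 Problem Formulation

Each of $K\ge2$ arms has a feature vector $z_a=(x_a,u_a)$. The learner sees $x_a\in\mathbb R^d$ but knows neither $u_a$ nor its dimension. Let $X$ and $Z$ have columns $x_a$ and $z_a$, respectively. We assume $\operatorname{rank}X=d<K$, allow $d=0$, and set
$$d_h=\max\{1,\ \operatorname{rank}Z-d\},\qquad r=d+d_h .$$
Apart from the convention $d_h\ge1$, this is the smallest number of vectors that must be appended to the rows of $X$ to represent all possible rewards. Unlike the coefficient count of Kim et al. (2025), it does not depend on a basis.

User $n\in[N]$ has an unknown parameter $\theta_n$ and mean rewards $\mu_{na}=\langle z_a,\theta_n\rangle$. In each round $t\in[T]$, the learner selects an arm $a_{n,t}$ for every user and observes the resulting rewards.

**Assumption 1 (Bounded means and sub-Gaussian noise).** All $\mu_{na}$ lie in $[-1,1]$. Each selection of $(n,a)$ returns an independent draw from a fixed $1$-sub-Gaussian distribution with mean $\mu_{na}$.

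The regret per user is
$$\operatorname{Reg}(T)=\frac1N\sum_{n=1}^N\sum_{t=1}^T\Big(\max_a\mu_{na}-\mu_{n,a_{n,t}}\Big).$$
The usual multi-armed bandit argument (Auer et al., 2002) gives a benchmark.

**Theorem 1 (Regret lower bound).** *Let the noise be standard Gaussian, and fix $d_h\in[K-d]$.*

*(i) For every $X$ and every algorithm, some instance with $\operatorname{rank}Z\le d+d_h$ has*
$$\mathbb E\operatorname{Reg}(T)\ge\tfrac1{16}\min\Big\{T,\sqrt{\min\{d_h,N\}\,KT/N}\Big\}.$$

*(ii) If $r\ge2$, there is a feature matrix of rank $r$ on which every algorithm has $\mathbb E\operatorname{Reg}(T)\ge\frac18\min\{T,\sqrt{rT}\}$ for some user parameters, even when all features are revealed.*

*Sketch of proof.* For (i), divide the users into groups and let one unobserved feature mark the best arm of each group. For (ii), give each user an independent $r$-armed problem. The details are in Appendix C.1.

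The case $N=1$ also shows that the single-user regret bound of Kim et al. (2025) cannot hold as stated. Take $X=e_1^\top$ and the augmentation basis $e_2,\dots,e_K$. The hard reward vectors are multiples of standard basis vectors, so they have at most one nonzero latent coefficient. Their bound would then be $\tilde O(K^3+\sqrt T)$, which falls below $\sqrt{KT}/16$ for $T=K^8$ and large $K$.

## 4 Entrywise Estimation for Partially Observable Features

This section uses a query model. A set $E\subseteq[N]\times[K]$ is given, and a table $y\in[-2,2]^E$ is fixed but hidden. In one *step*, every user may read one entry of $E$ in their own row.

The inputs are a rank guess $p\in[K]$, a tolerance $\sigma\in(0,1]$, an allowance $F>0$ for inaccurate rows, and a number $\Lambda\ge\max\{8,NK,1/\sigma\}$. Set
$$\iota=\lceil\log_2\Lambda\rceil,\quad \kappa=\Lambda^{-3},\quad R=20p\iota,\quad \gamma=\frac1{16\iota},\quad \eta=8R^{3/2}\sigma .$$

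Call $y$ *realizable* if it is within $\sigma$, on every entry of $E$, of a matrix in $[-1,1]^{N\times K}$ of rank at most $p$. Define the grid
$$\mathcal Z=\{z\in(\kappa\mathbb Z)^p:\|z\|\le1\},\qquad |\mathcal Z|\le\Lambda^{4p}.$$
For a realizable table we can choose new coordinates $z_a\in\mathcal Z$ and $\theta_n\in\mathbb R^p$ such that
$$|y_{na}-\langle\theta_n,z_a\rangle|\le2\sigma,\qquad \sqrt\kappa\,\|\theta_n\|\le\sigma. \tag{1}$$
Indeed, express the rows in an orthonormal basis of a $p$-dimensional space containing them. Then $\|z_a\|\le1$ and $\|\theta_n\|\le\sqrt K$. Rounding $z_a$ toward zero changes each inner product by at most $\kappa K\le\sigma$.

### 4.1 Feature Reconstruction from Pivot Arms

For a list $W$ of vectors, let $V(W)=\kappa I+\sum_{w\in W}ww^\top$. We say that $W$ *covers* $x$ if $\|x\|_{V(W)^{-1}}\le1$. The *chain* of a list is obtained by scanning it in order and keeping each vector that is not covered by those already kept. Every chain below has fewer than $R$ elements (Lemma 2). If the elements $w_i$ of a chain $W$ have responses $t_i$, its *ridge fit* is $V(W)^{-1}\sum_iw_it_i$.

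Suppose for now that $|E|>K$ and that $E$ has $n_0$ nonempty rows, each with more than $m/2$ and at most $m$ entries. Let $\Delta=\lceil|E|/K\rceil$. Split the entries of each arm into as few *cells* of size at most $\Delta$ as possible. There are at most $2K$ cells, and $\Delta\le2|E|/K$. We write $a(c)$ for the arm of cell $c$.

A *pivot list* $P$ is a sequence of pairs $(c_i,\zeta_i)$, where $c_i$ is a cell and $\zeta_i\in\mathcal Z$ is a proposed feature vector. Its length is at most
$$s=\lceil 2R^2K/(\gamma m)\rceil .$$
The number of pivot lists is at most $(1+2K|\mathcal Z|)^s\le e^{Rs}$.

Given $P$, a set $O$ of omitted users and a sequence $A$ of *anchor* entries, we define a partial predictor $f_P$ in three stages.

1. **Locate the users.** For $n\notin O$, let $W_n$ be the chain of those $\zeta_i$ whose cell meets row $n$. Put $V_n=V(W_n)$. Let $\hat\theta_n$ be the ridge fit, with the corresponding values of $y$ as responses.
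2. **Mark the safe entries.** A vector $z\in\mathcal Z$ is *regular* for a cell $c$ if $W_n$ covers $z$ for all but at most $\gamma\Delta/R$ of the users $n\notin O$ in $c$. An entry $(n,a)\in c$ with $n\notin O$ is *safe* if $\|z\|_{V_n^{-1}}\le\sqrt R$ for every $z$ regular for $c$.
3. **Locate the arms.** Let $W'_c$ be the chain of the vectors $\hat\theta_n$ over the safe anchors $(n,a)$ in $c$. Let $\hat z_c$ be its ridge fit, with responses $y_{na}$. If $(n,a)\in c$ is safe and $W'_c$ covers $\hat\theta_n$, set $f_P(n,a)=\langle\hat\theta_n,\hat z_c\rangle$. On all other entries, $f_P$ abstains.

Computing $f_P$ requires only the anchors and the pivot cells outside $O$. We say that $f_P$ is *wrong* at $e$ if it is defined there and $|f_P(e)-y_e|>\eta$. For a realizable table, $P$ is *truthful* if $\zeta_i=z_{a(c_i)}$ for all $i$.

**Lemma 1 (Short descriptions of accurate predictors).** *Fix $O$.*

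*(a) Fix $P$, and let $A$ consist of $\lceil4KR/\gamma\rceil$ independent uniform entries of $E$. With probability at least $1-e^{-R/4}$, $f_P$ abstains on at most $5\gamma|E|$ entries outside the rows in $O$.*

*(b) Suppose that $y$ is realizable, $P$ is truthful and $z_{a(c)}$ is regular for $c$. Then, for every $A$, $f_P$ is wrong nowhere in $c$.*

*(c) Suppose that $y$ is realizable. For every set $\mathcal C$ of cells, there is a truthful pivot list, using only cells of $\mathcal C$, under which $z_{a(c)}$ is regular for every $c\in\mathcal C$.*

The second stage is the reason that no incoherence is needed. The learner does not know $z_a$, and so cannot tell which users fail to cover it. But all regular vectors have a common spanner of fewer than $R$ elements, so one small set of abstentions protects against all of them. The proof is in Appendix C.2.

### 4.2 The Entrywise Estimator

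Algorithm 1 estimates at least half of $E$. It uses
$$F_0=\frac F{(\iota+1)^2},\qquad M=\Big\lceil\frac{2Rs}\gamma\Big\rceil,\qquad L=\frac{2Mm}{\gamma K}.$$
The first predictor $f_1$ supplies the estimates. Later predictors serve to remove the entries on which $f_1$ is inaccurate.

> **Algorithm 1: Halve**
>
> If $n_0\le F_0$, return zero on all of $E$. Otherwise, if $|E|\le K$, read and return all of $y$.
>
> Set $E_0=B_0=E$. For $j=1,\dots,\iota$:
>
> 1. **Search.** Read $\lceil4M|E|/F_0\rceil$ independent uniform entries of $E$. If fewer than $2M$ draws lie in $B_{j-1}$, return $f_1$ on $E_{j-1}$. Otherwise take the first $2M$ that do. Replace each, independently with probability $1/2$, by a fresh uniform entry of $E$. Call the first $M$ the *pilot* entries and the rest the *test* entries.
> 2. **Balance.** Let $O$ be the set of users who meet more than $L$ of the cells of the pilot entries, counted with multiplicity.
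> 3. **Read.** Read the cells of the test entries, outside the rows in $O$. Draw and read fresh anchors as in Lemma 1(a).
> 4. **Select.** Find a pivot list $P$, using only cells of test entries, such that $f_P$ abstains on at most $6\gamma|E|$ entries and is wrong on no test entry. If there is none, **reject**. Otherwise put $f_j=f_P$.
> 5. **Update.** Set
> $$E_j=\{e\in E_{j-1}: f_j(e)\text{ is defined and }|f_j(e)-f_1(e)|\le2\eta\},$$
> $$B_j=\{e\in E_j:|f_1(e)-y_e|>3\eta\}.$$
>
> Return $f_1$ on $E_\iota$.

The set $B_j$ is not known in full, but reading an entry decides its membership. The search cannot return at $j=1$, because $B_0=E$ and $|E|>F_0$.

For an arbitrary set $E$, the procedure **Complete** makes $\iota+1$ passes. In each pass it groups users by the power of two $m$ for which their number of unestimated entries lies in $(m/2,m]$. It then runs Halve on those entries, for all groups in parallel. It rejects if any run rejects, or if the step budget in the next theorem is exhausted.

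**Theorem 2 (Entrywise completion on an arbitrary set).** *For a sufficiently large universal constant $C$, give Complete a budget of $Cp^3\iota^9(1+K/F)$ steps. For every $E$ and $y$, the following hold with probability at least $1-\Lambda^{-2}$.*

*(i) If Complete does not reject, it returns $f\in\mathbb R^E$ such that, outside at most $F$ rows, every entry satisfies $|f(e)-y_e|\le24R^{3/2}\sigma$.*

*(ii) If $y$ is realizable, Complete does not reject.*

Part (i) holds even when the rank guess is too small, which will allow us to dispense with knowledge of $d_h$. The proof is in Appendix C.3.

## 5 Proposed Algorithm and Regret Analysis

### 5.1 Elimination with Latent Features (ELF)

From now on, $\Lambda=(100NKT)^3$. The algorithm keeps an active set of arms for each user. It calls one of two estimators with an accuracy $\varepsilon$ and an allowance $F$.

The first is Complete on the active entries, with $\sigma=\varepsilon/(25R^{3/2})$. An entry is read by averaging $\lceil6\iota/\sigma^2\rceil$ rewards and clipping to $[-2,2]$. This value is stored for the rest of the call. The second is **Augment**, described in Appendix A, which is preferable when $N$ is very large. A user with nothing to read plays any active arm.

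> **Algorithm 2: ELF**
>
> For $i=0,1,\dots,\lceil\log_2(K-d)\rceil$:
>
> 1. Set $\hat d=\min\{2^i,K-d\}$ and $p=d+\hat d$. Make all arms active for all users.
> 2. Set $\Gamma(\hat d)=\min\{p^6(1+K/N),\ p+\hat dK^2/N\}$ and $\varepsilon_\star=\sqrt{\Gamma(\hat d)/T}$. Use Complete if the first term is smaller, and Augment otherwise.
> 3. For $\varepsilon=\frac12,\frac14,\dots$, while $\varepsilon\ge\varepsilon_\star$, call the estimator with $F=N\varepsilon_\star/\varepsilon$. If it rejects, move to the next $i$. Otherwise, for each user, remove the arms whose estimate is more than $2\varepsilon$ below that user's largest estimate.
> 4. Play active arms until round $T$.
>
> Stop whenever round $T$ is reached. If every guess is rejected, play arbitrarily.

### 5.2 Regret Analysis

**Theorem 3 (Regret bound for ELF).** *Under Assumption 1, for all features and all user parameters,*
$$\mathbb E\operatorname{Reg}(T)=\tilde O\left(\sqrt{T\cdot\min\Big\{r^6\Big(1+\frac KN\Big),\ d+d_h+\frac{d_hK^2}N\Big\}}\right).$$

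Table 1 compares this with Theorem 1.

*Table 1: Per-user regret, omitting logarithms and the trivial cap $T$, for $r\ge2$.*

| Number of users | Upper bound | Lower bound |
|---|---|---|
| $N\le K$ | $r^3\sqrt{KT/N}$ | $\sqrt{\min\{d_h,N\}KT/N}$ |
| $K\le N\le K^2$ | $r^3\sqrt T$ | $\sqrt{rT}$ |
| $N\ge K^2$ | $\sqrt{(d+d_h)T}$ | $\sqrt{(d+d_h)T}$ |

The choice of $F$ balances two losses. At accuracy $\varepsilon$, inaccurate rows cost about $(F/N)\varepsilon T$ per user. Searching for errors costs about $K/(F\varepsilon)$, apart from rank factors. The product is $KT/N$ at every scale. The proof is in Appendix C.4.

## 6 Conclusion

Unobserved features can make a single user's problem as hard as a multi-armed bandit. We showed that a population shares this cost at the optimal rate in $N$, $K$ and $T$, without knowing the latent dimension and without assumptions on the geometry of the features.

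Three questions remain open. We do not know whether the rate is attainable in polynomial time. The exact dependence on $r$ is undetermined for $N<K^2$. Our analysis also does not cover users who arrive in an adversarial order.

## A An Estimator with Learned Feature Augmentation

Fix a guess $\hat d$, put $p=d+\hat d$, and let $\varepsilon\in[T^{-1/2},1]$. The choice $\Lambda=(100NKT)^3$ ensures
$$\Lambda\ge25R^{3/2}/\varepsilon. \tag{2}$$

Let $\bar x_a$ be row $a$ of a $K\times d$ matrix whose columns are an orthonormal basis of the row space of $X$. A *candidate* is a family $g_a=(\bar x_a,v_a)$, $a\in[K]$, with $v_a\in(\kappa\mathbb Z)^{\hat d}$ and $\|g_a\|\le1$. There are at most $e^H$ candidates, where $H=4K\hat d\iota$. Set
$$F_1=\frac F{\iota+1},\qquad q=\Big\lceil\frac{K(H+R)}{F_1}\Big\rceil,\qquad \tau=\Big\lceil\frac{216\iota}{\varepsilon^2}\Big\rceil .$$

Augment starts with $\mathcal L_n$ equal to the active set of user $n$ and makes $\iota+1$ passes. Each pass uses a fresh table $y$, whose entries are averages of $\tau$ rewards.

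1. Each user with $\mathcal L_n\ne\emptyset$ reads $4R$ anchor arms and $q$ test arms, drawn independently and uniformly from $\mathcal L_n$.
2. For each candidate $g$ and user $n$, form the chain of the anchor vectors $g_a$ and its ridge fit $\hat\theta_n$. Define $f_g(n,a)=\langle\hat\theta_n,g_a\rangle$ for those $a\in\mathcal L_n$ whose vector is covered.
3. Select $g$ such that $f_g$ is defined on at least half of every $\mathcal L_n$, and $|f_g-y|\le\varepsilon/2$ on every test entry where it is defined. Reject if there is none.
4. Output $f_g$ where it is defined, and remove those arms from the lists.

**Theorem 4 (Accuracy of Augment).** *Augment uses $\tilde O((p+\hat dK^2/F)/\varepsilon^2)$ rounds. With probability at least $1-\Lambda^{-2}$, it either rejects or estimates all active entries within $\varepsilon$ outside at most $F$ rows. On the same event, it does not reject if $\hat d\ge d_h$.*

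*Proof.* The number of rounds is at most $(\iota+1)(4R+q)\tau$. Each pass halves every list, so all lists end up empty. Fix a pass, and regard its whole table as drawn in advance. Each entry satisfies $|y_e-\mu_e|\le\varepsilon/6$, except with probability $2e^{-3\iota}\le2\Lambda^{-4}$.

Condition on the table and the anchors, so that every $f_g$ is fixed. Suppose that more than $F_1$ rows contain an entry with $|f_g-y|>\varepsilon/2$. Then $g$ passes the tests with probability at most $(1-1/K)^{qF_1}\le e^{-H-R}$. By a union bound, no such candidate is selected, except with probability $e^{-R}$. Summing over the passes gives the accuracy claim.

Now let $\hat d\ge d_h$. Extend the orthonormal basis by $\hat d$ vectors so that its span contains the rows of $Z$. Round the new coordinates toward zero to obtain a candidate $g$. There are parameters $\theta_n$ with
$$|\mu_{na}-\langle\theta_n,g_a\rangle|\le1/\Lambda,\qquad \sqrt\kappa\|\theta_n\|\le1/\Lambda .$$
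By Lemmas 2(a) and 4, $f_g$ is defined on at least half of $\mathcal L_n$, except with probability $e^{-R/4}$ for each user.

At a covered entry, Lemma 2(b) gives $f_g(n,a)=\sum_i\alpha_iy_{na_i}$ with $\|\alpha\|\le1$. The chain arms $a_i$ are distinct, and both they and $\alpha$ are independent of the table. Hence $|\sum_i\alpha_i(y_{na_i}-\mu_{na_i})|\le\varepsilon/6$, except with probability $2\Lambda^{-4}$. By Lemma 2(c) and (2),
$$\Big|\sum_i\alpha_i\mu_{na_i}-\mu_{na}\Big|\le\frac{\sqrt R+1}\Lambda\le\frac\varepsilon6 .$$
Thus $|f_g-y|\le\varepsilon/2$ wherever $f_g$ is defined, and $g$ passes. The total failure probability is at most
$$(\iota+1)\big(4NK\Lambda^{-4}+(N+1)e^{-R/4}\big)\le\Lambda^{-2}.\qquad\blacksquare$$

## B A Modified Algorithm for Randomly Arriving Users

Suppose that each of $S$ interactions involves one user, drawn independently from an unknown distribution $\nu$ on $[N]$. The learner sees the user's identity and selects an arm. For $d=0$, this is the contextual low-rank bandit.

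**Theorem 5 (Regret bound with random arrivals).** *There is an algorithm, knowing neither $\nu$ nor $d_h$, whose expected total regret is $\tilde O(\sqrt{\Phi S})$, where*
$$\Phi=\min\{r^6(N+K),\ rN+d_hK^2\}.$$
*For $r\ge2$ and $S\ge N+K$, every algorithm has worst-case expected total regret $\Omega(\sqrt{(N+K)S})$.*

*Proof.* Let $\lambda=C\log(2NS)$ for a large constant $C$. For each power of two $t<S$, treat interactions $t+1,\dots,2t$ as an epoch, extending the last epoch if necessary. Let $c_n$ count the arrivals of user $n$ up to time $t$. By Lemma 3, with probability at least $1-1/S$, the following holds for all users and epochs:

- if $c_n<\lambda$, then $t\nu_n<2\lambda$;
- if $c_n\ge\lambda$, then $c_n/3\le t\nu_n\le2c_n$.

Users of the first kind receive arbitrary arms. Their expected number of arrivals in the epoch is at most $\min\{t,2\lambda N\}\le\sqrt{2\lambda Nt}$.

Place the other users in groups $G_j=\{n:2^j\lambda\le c_n<2^{j+1}\lambda\}$, so that $|G_j|2^j\le t$. For group $j$, divide the epoch into $2^j$ equal windows. Each member has between $\lambda/3$ and $4\lambda$ expected arrivals per window. With probability at least $1-1/S$, all these arrival counts lie between $1$ and $9\lambda$.

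Run a fresh copy of ELF on $G_j$, treating each window as one round. Play the prescribed arm at every arrival, and pass the first reward to ELF. If a member misses a window, play arbitrarily from then on. Arrivals are independent of rewards, so the simulation is exact on the event above. By Theorem 3, the group's expected total regret is
$$9\lambda\cdot\tilde O\big(\sqrt{\Phi|G_j|2^j}\big)=\tilde O(\sqrt{\Phi t}).$$
Summing over groups and epochs proves the upper bound.

For the lower bound, use (3) below. Identical users with one marked arm give $\Omega(\sqrt{KS})$. Next take $\nu$ uniform, split the arms into two types, and give each user an independent two-armed problem. With probability bounded below by a constant, a given user arrives at least $b=\lceil S/(2N)\rceil$ times. Applying (3) to the first $b$ arrivals of each such user gives $\Omega(N\sqrt b)=\Omega(\sqrt{NS})$. ∎

## C Missing Proofs

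### C.1 Proof of Theorem 1

Consider $b$ pulls of a $k$-armed Gaussian bandit, where $k\ge2$. A uniformly random arm has mean $\delta=\frac12\min\{1,\sqrt{k/b}\}$, and the others have mean zero. Compare this with the all-zero instance. By Pinsker's and Jensen's inequalities, the expected number of pulls of the marked arm is at most
$$\frac bk+b\sqrt{\frac{b\delta^2}{4k}}\le\frac{3b}4 .$$
The expected regret is therefore at least
$$\tfrac18\min\{b,\sqrt{kb}\}. \tag{3}$$

For (i), form $g=\min\{d_h,N\}$ groups, each with at least $N/(2g)$ users. Draw independent uniform arms $a_1,\dots,a_g$, and let $u_a=(\mathbf 1\{a=a_i\})_{i\le g}$. Users in group $i$ put weight only on the $i$th unobserved feature. Given the marked arms and noise of the other groups, group $i$ faces the problem above with $k=K$ and $b\ge NT/(2g)$. Sum (3) over the groups and divide by $N$.

For (ii), let every $z_a$ be a standard basis vector of $\mathbb R^r$, with each basis vector used at least once. Give each user an independent marked coordinate, and apply (3) with $k=r$ and $b=T$. ∎

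### C.2 Proof of Lemma 1

**(a)** Fix a cell. List its regular vectors in any order, and let $w_1,\dots,w_k$ be their chain, so that $k<R$. Each $w_i$ is regular. Hence, for all but at most $\gamma\Delta$ users $n\notin O$ in the cell, $W_n$ covers every $w_i$.

Fix such a user and any regular $z$. By Lemma 2(a) and (b), $z=\sum_i\alpha_iw_i+\sqrt\kappa\,\xi$ with $\|\alpha\|^2+\|\xi\|^2\le1$. Since $V_n\succeq\kappa I$,
$$\|z\|_{V_n^{-1}}\le\sum_i|\alpha_i|+\|\xi\|\le\sqrt{k+1}\le\sqrt R .$$
That user's entry is therefore safe. In total, at most $2K\gamma\Delta\le4\gamma|E|$ entries outside $O$ are unsafe.

Neither safety nor $\hat\theta_n$ depends on the anchors. Draw the anchors one at a time, and consider the safe entries whose $\hat\theta_n$ is not covered by the current chain of their cell. This set only shrinks. Every anchor that falls in it lengthens a chain, which can happen fewer than $2KR$ times. By Lemma 4, its final size is at most $\gamma|E|$, except with probability $e^{-KR/2}$.

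**(b)** Write $a=a(c)$. Since $P$ is truthful, (1) and Lemma 2(c) give $\|\hat\theta_n-\theta_n\|_{V_n}\le2\sqrt R\sigma$ for every $n\notin O$. Since $z_a$ is regular, every safe entry of $c$ satisfies
$$|y_{na}-\langle\hat\theta_n,z_a\rangle|\le2\sigma+\|\hat\theta_n-\theta_n\|_{V_n}\|z_a\|_{V_n^{-1}}\le4R\sigma .$$
This holds in particular for the safe anchors. A second application of Lemma 2(c) gives $\|\hat z_c-z_a\|_{V(W_c')}\le4R^{3/2}\sigma$. Wherever $f_P$ is defined in $c$, the entry is safe and $W_c'$ covers $\hat\theta_n$. Therefore
$$|f_P(n,a)-y_{na}|\le4R^{3/2}\sigma+4R\sigma\le\eta .$$

**(c)** Start with the empty list. While some $c\in\mathcal C$ has $z_{a(c)}$ not regular, append $(c,z_{a(c)})$. Each addition lengthens $W_n$ for more than $\gamma\Delta/R$ users, and the total length of all the $W_n$ is less than $n_0R$. Since $\Delta\ge|E|/K>n_0m/(2K)$, the number of additions is at most
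$$\frac{n_0R^2}{\gamma\Delta}\le\frac{2R^2K}{\gamma m}\le s.\qquad\blacksquare$$

### C.3 Proof of Theorem 2

Consider one run of Halve. If $n_0\le F_0$, at most $F_0$ rows are inaccurate. If $n_0>F_0$ and $|E|\le K$, reading everything takes at most $m\le2K/F_0$ steps. Assume from now on that neither case applies.

Fix an iteration $j$ and condition on the past. If $|B_{j-1}|>F_0$, the expected number of search draws in $B_{j-1}$ is at least $4M$. By Lemma 3, the search then returns with probability at most $e^{-M/2}$.

Conditional on continuing, the pilot and test entries are independent with common law
$$\pi=\tfrac12\operatorname{Unif}(E)+\tfrac12\operatorname{Unif}(B_{j-1}).$$
In particular, $O$, the anchors and the test entries are mutually independent.

**Existence of a predictor.** The pilot cells contain at most $M\Delta$ entries, counted with multiplicity. Hence
$$m|O|\le mM\Delta/L\le\gamma|E| .$$
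Suppose that $y$ is realizable, and apply Lemma 1(c) to the cells of the test entries. The resulting list does not depend on the anchors. By Lemma 1(b), its predictor is wrong on no test entry. By Lemma 1(a), it abstains on at most $6\gamma|E|$ entries, except with probability $e^{-R/4}$. In that case the selection does not reject.

**Accuracy of the selected predictor.** Here we do not assume realizability. Condition on $O$ and the anchors. Since the table is fixed, every pivot list now defines a fixed predictor, whether or not its cells are ever read.

A predictor that is wrong with $\pi$-probability greater than $\gamma$ passes all tests with probability at most $e^{-\gamma M}\le e^{-2Rs}$. There are at most $e^{Rs}$ lists. Thus, except with probability $e^{-Rs}$,
$$\#\{e\in E:f_j\text{ is wrong at }e\}\le2\gamma|E|, \tag{4}$$
$$\#\{e\in B_{j-1}:f_j\text{ is wrong at }e\}\le2\gamma|B_{j-1}|. \tag{5}$$

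**Progress.** If $e\in B_j$, then $e\in B_{j-1}$ and $|f_j(e)-y_e|>3\eta-2\eta=\eta$. By (5), $|B_j|\le|B_{j-1}|/4$. Since $|E|\le2^\iota$, the set $B_\iota$ is empty. Whether Halve returns early or at the end, at most $F_0$ returned estimates therefore differ from $y$ by more than $3\eta$.

An entry is removed only if some $f_j$ abstains or is wrong there. By (4), at most $8\gamma\iota|E|=|E|/2$ entries are removed. Thus Halve estimates at least half of its input.

Each pass of Complete consequently halves the number of unestimated entries, and none remain after $\iota+1$ passes. There are at most $(\iota+1)^2$ runs of Halve, so at most $F$ rows contain an error greater than $3\eta=24R^{3/2}\sigma$.

**Number of steps.** Since $m<2K$, the definitions give
$$Mm\le9R^3K/\gamma^2,\qquad R\le L\le18R^3/\gamma^3 .$$
A uniform entry of $E$ lies in a given row with probability at most $m/|E|\le2/n_0$. The expected number of search reads in that row is thus at most $4Mm/F_0+2$. The expected number of anchor reads is at most $10KR/(\gamma F_0)$. By Lemma 3, each count is at most twice its bound plus $R$, except with probability $e^{-R/3}$.

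For a given user, the numbers of pilot cells and of test cells that meet the row have the same binomial distribution. There are two cases.

- If its mean is at least $2L$, the user belongs to $O$, except with probability $e^{-L/4}$.
- Otherwise the row meets at most $5L$ test cells, except with probability $e^{-L/3}$.

A cell has at most one entry in each row. One iteration therefore takes $O(R^3\iota^3+R^3\iota^2K/F_0)$ steps. Groups run in parallel, so multiplying by $\iota(\iota+1)$ gives the stated budget.

**Failure probability.** There are at most $\iota(\iota+1)^2\le\Lambda^3/2$ iterations. Each has at most $6N$ bad events, of probability at most $e^{-R/4}\le\Lambda^{-7}$ each. The total is at most $\Lambda^{-2}$. ∎

### C.4 Proof of Theorem 3

For the analysis, let every call run to completion, and count regret only in the first $T$ rounds. Every call has $\varepsilon\ge\varepsilon_\star\ge T^{-1/2}$. By (2), $\sigma\ge1/\Lambda$, as Theorem 2 requires.

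For a call to Complete, draw the whole table of averages in advance. It is within $\sigma$ of $\mu$, except with probability $2NKe^{-3\iota}\le\Lambda^{-2}$. On that event the table is realizable whenever $\hat d\ge d_h$. Also, $24R^{3/2}\sigma+\sigma\le\varepsilon$.

Theorems 2 and 4 now show that each call has the following properties, except with conditional probability $2\Lambda^{-2}$:

- it either rejects or is $\varepsilon$-accurate on all active entries outside at most $F$ rows;
- it does not reject if $\hat d\ge d_h$.

There are $O(\iota^2)$ calls, so failures contribute $O(1)$ to the expected regret. Assume that none occurs.

Fix a guess $\hat d$, which need not be correct. Suppose that a user's estimates were accurate in all calls for this guess before the one at scale $\varepsilon$. Then the user's best arm is still active, and every active arm has gap at most $8\varepsilon$. Active sets only shrink. If the user's first inaccurate call is at scale $\varepsilon$, the gap therefore stays at most $8\varepsilon$ for the rest of this guess. The users whose first inaccurate call is at that scale contribute at most
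$$\frac FN\cdot8\varepsilon T=8\varepsilon_\star T$$
to $\operatorname{Reg}(T)$.

A call lasts $\tilde O((\alpha+\beta/F)/\varepsilon^2)$ rounds. Here $(\alpha,\beta)=(p^6,p^6K)$ for Complete and $(\alpha,\beta)=(p,\hat dK^2)$ for Augment. The estimator is chosen so that $\alpha+\beta/N=\Gamma(\hat d)$. Users with no earlier inaccurate call therefore contribute, during this call, at most
$$\tilde O\Big(\frac\alpha\varepsilon+\frac\beta{F\varepsilon}\Big)
=\tilde O\Big(\frac\alpha\varepsilon+\frac\beta{N\varepsilon_\star}\Big)
\le\tilde O\Big(\frac{\Gamma(\hat d)}{\varepsilon_\star}\Big)=\tilde O(\varepsilon_\star T).$$
After the last call, users whose estimates were always accurate have gaps at most $8\varepsilon_\star$. This also holds when $\varepsilon_\star>1/2$ and no call is made.

Summing over the $O(\iota)$ scales, the guess costs $\tilde O(\sqrt{\Gamma(\hat d)T})$. At most $\iota+1$ guesses are used, all with $\hat d\le2d_h$. For each of them $\Gamma(\hat d)\le64\,\Gamma(d_h)$, which proves the theorem. ∎

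## D Technical Lemmas

**Lemma 2 (Chains and ridge fits).** *Let $W=(w_1,\dots,w_k)$ be the chain of a list of vectors in $\mathbb R^p$ with squared norms at most $\Lambda^7$, and let $V=V(W)$.*

*(a) We have $k<R$, and $W$ covers every vector of the list.*

*(b) If $W$ covers $x$, then $x=\sum_i\alpha_iw_i+\sqrt\kappa\,\xi$, where $\alpha_i=w_i^\top V^{-1}x$ and $\|\alpha\|^2+\|\xi\|^2\le1$.*

*(c) Let $\hat\beta$ be the ridge fit with responses $t_i$. If $|t_i-\langle w_i,\beta\rangle|\le b$ for all $i$ and $\sqrt\kappa\|\beta\|\le b$, then $\|\hat\beta-\beta\|_V\le\sqrt R\,b$.*

*(d) If all $|t_i|\le2$, then $\|\hat\beta\|^2\le\Lambda^7$. In particular, this lemma applies to the chains $W_c'$.*

*Proof.* Note that $R\le10\Lambda^2$.

(a) Keeping an uncovered vector more than doubles the determinant. If $R$ vectors were kept, we would have
$$2^R<(1+R\Lambda^7/\kappa)^p\le\Lambda^{14p}\le2^{14p\iota},$$
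a contradiction. A kept vector $w$ is covered because $V\succeq ww^\top$. A discarded vector remains covered because $V$ only increases.

(b) Take $\xi=\sqrt\kappa V^{-1}x$. Then $\sum_i\alpha_iw_i+\sqrt\kappa\,\xi=x$ and $\|\alpha\|^2+\|\xi\|^2=x^\top V^{-1}x\le1$.

(c) Let $Q$ have rows $w_1^\top,\dots,w_k^\top$, followed by the rows of $\sqrt\kappa I$. Then $V=Q^\top Q$ and $\hat\beta-\beta=V^{-1}Q^\top v$, where
$$v=\big((t_i-\langle w_i,\beta\rangle)_{i\le k},\ -\sqrt\kappa\,\beta\big).$$
Since $QV^{-1}Q^\top$ is an orthogonal projection, $\|\hat\beta-\beta\|_V\le\|v\|\le\sqrt{k+1}\,b$.

(d) Apply (c) with $\beta=0$ and $b=2$. This gives $\|\hat\beta\|^2\le4R/\kappa\le40\Lambda^5\le\Lambda^7$. ∎

**Lemma 3 (Chernoff bounds).** *A binomial variable $G$ with mean $\bar g$ satisfies*
$$\mathbb P(G\le\bar g/2)\le e^{-\bar g/8},\qquad \mathbb P(G\ge2\bar g+t)\le e^{-t/3}\quad(t\ge0).$$

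These are the standard multiplicative Chernoff inequalities.

**Lemma 4 (Saturation under random sampling).** *Draw points independently from a distribution $\pi$. Let $U_0\supseteq U_1\supseteq\cdots$, where $U_i$ is determined by the first $i$ draws. Suppose that draw $i$ lies in $U_{i-1}$ for fewer than $D$ indices $i$, for every sequence of draws. If $\rho\in(0,1)$ and $t\ge2D/\rho$, then*
$$\mathbb P\big(\pi(U_t)>\rho\big)\le e^{-D/4}.$$

*Proof.* Let $I_i=1$ if draw $i$ lies in $U_{i-1}$ or $\pi(U_{i-1})\le\rho$, and let $I_i=0$ otherwise. Given the past, $I_i=1$ with probability at least $\rho$. Hence $\sum_{i\le t}I_i$ stochastically dominates a binomial variable with mean $t\rho\ge2D$. If $\pi(U_t)>\rho$, this sum is less than $D$. Lemma 3 completes the proof. ∎
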